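# An Exact Expression for the Worst-Case Write Amplification of Randomized Garbage Collection in Large NAND Flash Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang and Kurkoski expressed the write amplification of greedy garbage collection under uniform random writes through the Lambert W function. This paper finds the smallest write amplification that an online controller can guarantee on every write sequence. The controller may randomize and stores pages without coding, and the sequence does not depend on its random choices. As the number of blocks and the block size grow, with overprovisioning factor $\rho$, the answer is exactly $1+1/(2\rho)$. Deterministic controllers can guarantee only $1+1/\rho$. Uniform writes are not the worst workload: the worst case is attained when page lifetimes are distributed as waiting times in an M/D/1 queue. In the same limit, the optimal write amplification is also found for independent addresses with any known lifetime distributions of finite mean. For example, at $\rho=0.3$ the optimal worst case is 2.67, against 4.33 for deterministic controllers and 2.36 for uniform writes.

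## I. Introduction

A flash memory is written in pages and erased in blocks. An update goes to a free page and leaves an invalid page behind. To recover that space, the controller copies the valid pages out of a block and erases it. The number of physical writes per user write is the write amplification, and it governs both throughput and lifetime. A designer lowers it by holding back spare capacity, measured by the overprovisioning factor $\rho$. The basic design question is how little write amplification a given $\rho$ can buy.

For uniform random writes this is well understood. Improving on Agarwal and Marrow [2], Xiang and Kurkoski [1] obtained

$$\widehat A(\rho)=\frac{1+\rho}{1+\rho+\mathsf W\big(-(1+\rho)e^{-1-\rho}\big)},\tag{1}$$

where $\mathsf W$ is the Lambert W function. Finite blocks and other selection rules were analyzed in [3]–[5]. Yang, Misra and Rubenstein [6] proved that greedy collection is optimal for memoryless workloads.

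A device does not choose its workload, however, and greedy collection can do worse than (1) when writes are skewed [7]. Several works therefore separate hot from cold data and optimize the division of spare capacity [4], [8], [9]. These works optimize within a chosen family of controllers.

Lange, Naor and Yadgar [10] studied arbitrary write sequences. They gave a near-optimal offline algorithm and a worst-case lower bound that greedy collection matches. They also showed that predictions can circumvent this bound [10], [11]. For large blocks, the resulting guarantee for deterministic controllers without predictions is $1+1/\rho$, nearly twice (1) when $\rho$ is small. For randomized controllers, these results leave the whole range between $\widehat A(\rho)$ and $1+1/\rho$.

This paper closes that range. The results concern controllers that store pages without coding, in the limit of many large blocks.

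1. The best write amplification that can be guaranteed on every sequence fixed in advance is $1+1/(2\rho)$ (Theorem 1). This is also the optimal randomized competitive ratio. It exceeds (1) for every $\rho$, but always by less than $1/3$.
2. For independent addresses with known lifetime distributions, the optimum over all controllers equals the value of a scheduling problem for a single page (Theorem 2). Expression (1) is the exponential case. For hot and cold classes with exponential lifetimes, separation with the best division of spare capacity is optimal.
3. The restriction to uncoded storage is needed in Theorem 2. On one workload, storing the XOR of two pages lowers the write amplification from at least about $5/2$ to about $2$ (Proposition 3).

The derivation in [1] follows a page through one block cycle. The key step here is to show that this single-page view bounds every controller. The pages of a block must be erased together, so in a large block the erasure time can exploit almost none of their individual luck. This holds however the pages were placed.

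Several ingredients are borrowed. The single-page problem is the classical inspection problem of Barlow, Hunter and Proschan [12]. Replacing a shared capacity by a price is standard [13]. The factor of two gained by emptying randomly filled bins in rotation appears in ball recycling [14]. Randomization has been used for wear leveling [15], and XOR coding for data movement [16].

Section II gives the system model. Section III states and proves the two theorems. Section IV compares them with earlier expressions and examines the assumptions.

## II. System Model

### A. Memory and controllers

The memory has $T$ blocks of $N_{\mathsf p}$ pages. The user has $n=UN_{\mathsf p}$ addresses, and $\rho=(T-U)/U>0$. The *large-memory limit* means that $T\to\infty$ and $N_{\mathsf p}\to\infty$, at any relative speed, with $\rho$ fixed.

Each request creates a new *version* of one address and invalidates the previous version. In response, the controller may write copies of versions into free pages and erase blocks. When it has finished, every valid version must have a copy in the flash memory. Placement is unrestricted, any number of blocks may be partly filled, and temporary space may be used during a request.

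The controller is *online*: it serves each request before seeing the next. It may randomize, and the request sequence is fixed independently of its random choices. With $P(\sigma)$ denoting the number of physical writes on a sequence $\sigma$, define

$$A^*=\inf_{\text{controllers}}\ \limsup_{m\to\infty}\ \max_{|\sigma|=m}\frac{\mathsf E\,P(\sigma)}{m}.$$

### B. Renewal workloads

The *lifetime* of a version is the time from its creation to its invalidation. In a *renewal workload*, the addresses evolve independently and with the same law, in continuous time.

Each version has a *label* $c$ from a finite set. The successive labels of an address form a stationary Markov chain with marginal distribution $(\phi_c)$. Given the labels, lifetimes are independent. The lifetime $L$ of a version with label $c$ has a positive finite mean and survival function $S_c(x)=\Pr(L>x)$. A lifetime may be zero, in which case the same address is requested again at once. The process is stationary in time.

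Labels that never change describe hot and cold addresses. Labels that change describe lifetime hints from the host. Uniform random writes correspond to one label with exponential lifetimes.

Let $\bar L$ be the $\phi$-average of the mean lifetimes. Almost surely, different addresses are never requested at the same time. Two standard properties of renewal processes will be used.

**(R1)** Versions with label $c$ are created at mean rate $n\phi_c/\bar L$. At any fixed time, the expected number of valid ones with age in $dx$ is $(n\phi_c/\bar L)S_c(x)\,dx$.

**(R2)** Given the history up to a request, the remaining lifetimes of the valid versions are independent. For the version just created, the survival function is $S_c(x)$. For any other version, of age $a$, it is $S_c(a+x)/S_c(a)$.

Here the controller knows the distributions and sees the time and label of each request. At time 0 it receives the $n$ valid versions, with their ages and labels, and stores them. If $P(H)$ counts its physical writes in $[0,H]$, its write amplification is

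$$A=\limsup_{H\to\infty}\frac{\bar L\,\mathsf E\,P(H)}{nH}.$$

### C. Lanes

The controllers constructed below arrange blocks in *lanes*. A lane is a list of blocks filled in order, so at most one of them is partly filled. To *clean* a lane, detach its blocks and process them one at a time: append the valid pages to their destination lanes, and erase the block. The destination may be the same lane, which starts again from an empty list.

Suppose at most $K$ lanes are in use and there are never more than

$$M=(T-U-K-2)N_{\mathsf p}\tag{2}$$

invalid pages. Even during a cleaning, at most $n+M+N_{\mathsf p}$ pages are then occupied, and at most $K+1$ blocks are partly filled. Hence $T$ blocks suffice.

## III. Write Amplification Analysis

**Theorem 1.** *For every $\rho>0$ there is a constant $c_\rho$ such that, for all memory sizes and all integers $1\le K<T-U-2$,*

$$1+\frac1{2\rho}-\frac{c_\rho}{\sqrt{N_{\mathsf p}}}\ \le\ A^*\ \le\ 1+\frac{K+1}{2K}\cdot\frac{U}{T-U-K-2}.\tag{3}$$

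*In particular, taking $K=\lfloor\sqrt T\rfloor$, $A^*\to1+1/(2\rho)$ in the large-memory limit.*

The second theorem needs a definition. A *schedule* is a sequence $0\le t_1<t_2<\cdots$ tending to infinity. It lists the ages at which the block holding a version is to be erased. A version with lifetime $L$ is then written $J=\min\{k:t_k\ge L\}$ times and occupies a page for time $t_J$. For a price $\mu>0$ on space, put

$$C_c(\mu)=\inf_{\text{schedules}}\mathsf E_c\,[\,J+\mu t_J\,],$$

where $\mathsf E_c$ refers to the lifetime distribution of label $c$.

**Theorem 2.** *For every renewal workload and every $\rho>0$, the infimum of the write amplification over all controllers converges in the large-memory limit to*

$$A_{\mathsf{ren}}=\sup_{\mu>0}\Big\{\sum_c\phi_cC_c(\mu)-\mu(1+\rho)\bar L\Big\}.\tag{4}$$

### A. The random-lane controller

The upper bound in (3) is achieved with $K$ lanes arranged in a circle and a pointer to one of them.

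1. Append each new version to an independent, uniformly random lane.
2. While the number of invalid pages equals $M$, clean the lane at the pointer into itself and advance the pointer.

Fix any sequence of $m$ requests. The sequence alone determines which version each request invalidates. Every version keeps its lane and is invalidated at most once. Therefore, the lanes of the successively invalidated versions are independent and uniform. They determine the times of all cleanings and the position of the pointer.

When a version is invalidated, define its *distance* as the number of cleanings from then until its lane has been cleaned. The pointer depends only on versions invalidated earlier, so the distance is uniform on $\{1,\dots,K\}$.

Every cleaning begins with exactly $M$ invalid pages. An invalid page is present at the beginning of no more cleanings than its distance. Thus the number $Q$ of cleanings satisfies

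$$M\,\mathsf EQ\le m\,\frac{K+1}{2}.$$

The lanes of the currently valid versions are independent of the lanes of all versions invalidated so far. Given the latter, a cleaning copies at most $n/K$ pages in expectation. Consequently,

$$\mathsf E\,P(\sigma)\le m+\frac nK\,\mathsf EQ\le m\Big(1+\frac{K+1}{2K}\cdot\frac nM\Big).$$

By (2), this is the upper bound in (3). It holds for sequences of every length. ∎

### B. A lower bound for all controllers

Both lower bounds come from the following lemma.

**Lemma 1.** *Fix a renewal workload. Let $\mu,D>0$, let $\kappa_c$ be real numbers, and let $v_c\ge0$ be measurable functions with $V_c(a)=\int_a^\infty v_c$. Suppose that for all $a,\ell\ge0$ and all $c$:*

- *(i) $V_c(a)-V_c(a+\ell)\le(1+\mu\ell)S_c(a)$;*
- *(ii) $\kappa_c\le1+\mu\ell+V_c(\ell)$;*
- *(iii) $v_c(a)\le DS_c(a)$ and $V_c(a)\le DS_c(a)$.*

*Then every controller with finite write amplification $A$ satisfies*

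$$A\ge\sum_c\phi_c\kappa_c-\mu(1+\rho)\bar L-D\sqrt{\frac{(1+\rho)\bar LA}{N_{\mathsf p}}}.\tag{5}$$

*Proof.* Give a valid version with label $c$ and age $x$ the weight $v_c(x)/S_c(x)\le D$, with $0/0=0$. Invalid versions have weight zero. By (R1), the expected total weight at any time is

$$\frac n{\bar L}\sum_c\phi_cV_c(0).\tag{6}$$

This weight must be held by the copies in the memory. We bound how much they can hold.

Call the life of a block between consecutive erasures a *generation*. Ignore a copy if its version was already invalid when the copy was written, or had already been written to the same generation. Number the remaining copies made in $[0,H]$ in order of writing. Let $s_j$ be the time at which copy $j$ is written. Let $e_j$ be the time at which it is erased, or $H$ if that is earlier, and put $\ell_j=e_j-s_j$.

For $t\ge s_j$, let $Y_j(t)$ be the weight of the version in copy $j$, whether or not the copy has been erased. Let $y_j(t)$ be its conditional expectation given the history when the copy is written, including all the controller's random choices. Set both to zero for $t<s_j$. By (R2),

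$$y_j(t)=v_c(t-s_j)\qquad\text{or}\qquad y_j(t)=\frac{v_c(a+t-s_j)}{S_c(a)}.$$

The first form applies if the copy is written during the request that creates its version. The second applies otherwise, with $a$ the age at time $s_j$.

*Step 1: the conditional means.* Condition (i) holds for every $\ell$, so on every sample path

$$\int_{s_j}^{e_j}y_j(t)\,dt\le1+\mu\ell_j.$$

For the first copy of a newly created version, use (ii) instead. It bounds the integral by $1+\mu\ell_j+V_c(0)-\kappa_c$. There is exactly one such copy per request. Also $\sum_j\ell_j\le TN_{\mathsf p}H=(1+\rho)nH$. Hence

$$\mathsf E\sum_j\int_{s_j}^{e_j}y_j\le\mathsf EP(H)+\mu(1+\rho)nH+\frac{nH}{\bar L}\sum_c\phi_c\big(V_c(0)-\kappa_c\big).\tag{7}$$

*Step 2: the fluctuations.* For each generation $g$, put

$$Z_g(t)=\sum_{j\in g}\big(Y_j(t)-y_j(t)\big).$$

At almost every time $t$, each valid version has a copy in one of the at most $T$ generations then present. By the Cauchy–Schwarz inequality, the total weight at time $t$ is at most

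$$\sum_{j:\,s_j\le t<e_j}y_j(t)+\Big(T\sum_gZ_g(t)^2\Big)^{1/2}.\tag{8}$$

The last sum runs over all generations, erased or not. This removes the effect of choosing erasure times adaptively.

Expand the squares, and consider copies $j<k$ in the same generation. The fact that they share a generation is known when $k$ is written, and so is the function $y_j$. They hold different versions. At that moment the version in $j$ is either invalid or belongs to another address. By (R2), $Y_j(t)$ and $Y_k(t)$ are conditionally independent for $t>s_k$. Since $Y_k(t)-y_k(t)$ has conditional mean zero, the cross term has expectation zero. Sums and expectations may be interchanged, because all terms are bounded and there are at most $N_{\mathsf p}P(H)$ of them.

The conditional variance of $Y_j(t)$ is at most $Dy_j(t)$, and $\int y_j\le D$ by (iii). Therefore

$$\mathsf E\int_0^H\sum_gZ_g(t)^2\,dt\le D^2\,\mathsf EP(H).$$

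By Cauchy–Schwarz again, the expected integral over $[0,H]$ of the last term in (8) is at most $D\sqrt{TH\,\mathsf EP(H)}$.

Now integrate (8), take expectations, and insert (6) and (7). The terms containing $V_c(0)$ cancel. Multiply by $\bar L/(nH)$, use $T/n=(1+\rho)/N_{\mathsf p}$, and let $H\to\infty$. This gives (5). ∎

### C. A worst workload

Let $p=1/(1+\rho)$. Use one label, with lifetime

$$L=\xi_1+\cdots+\xi_N,\qquad\Pr(N=k)=(1-p)p^k\quad(k\ge0),$$

where the $\xi_i$ are uniform on $[0,1]$ and all variables are independent. This is the stationary waiting time of an M/D/1 queue with load $p$ and unit service time. Its mean is

$$\bar L=\frac{p}{2(1-p)}=\frac1{2\rho}.$$

Extend the survival function by $S(x)=1$ for $x<0$. Conditioning on the first summand gives

$$S(a)=p\int_{a-1}^aS(x)\,dx\qquad(a\ge0).\tag{9}$$

Apply Lemma 1 with

$$\mu=\frac1\rho,\qquad v(x)=\frac{S(x-1)}\rho,\qquad\kappa=1+V(0)=1+\frac{1+\bar L}\rho.$$

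For (i), the difference $S(x-1)-S(a)$ is nonnegative for $x\le a+1$ and nonpositive afterwards. Its integral over $[a,a+\ell]$ is therefore largest at $\ell=1$. By (9),

$$\int_a^{a+\ell}\big(S(x-1)-S(a)\big)\,dx\le\frac{S(a)}p-S(a)=\rho S(a).$$

Dividing by $\rho$ gives (i). Condition (ii) holds because $v\le\mu$.

For (iii), equation (9) and monotonicity give $S(a)\ge(p/2)S(a-\frac12)$. This inequality is trivial for $a<0$. Applying it twice gives $S(a-1)\le4S(a)/p^2$. Next, let $I(a)=\int_{a-1}^\infty S$. By (9),

$$I(a)=\frac{S(a)}p+\int_a^\infty S\le\frac{S(a)}p+pI(a).$$

Thus $V(a)=I(a)/\rho\le S(a)/(\rho p(1-p))$, and (iii) holds with $D$ depending only on $\rho$.

The main term of (5) is

$$\kappa-\mu(1+\rho)\bar L=1+\frac1\rho-\bar L=1+\frac1{2\rho}.$$

If $A<1+1/(2\rho)$, the last term of (5) is at most $c_\rho/\sqrt{N_{\mathsf p}}$ for a constant $c_\rho$. So every controller has $A\ge1+1/(2\rho)-c_\rho/\sqrt{N_{\mathsf p}}$ on this workload.

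Finally, any controller for arbitrary sequences can be run on this workload by giving it $n$ initial writes followed by the requests. The workload is independent of its random choices, so $A$ is at most its worst-case write amplification. This proves the lower bound in (3) and completes the proof of Theorem 1. ∎

### D. Arbitrary lifetime distributions

This subsection proves Theorem 2.

**Lower bound.** Fix $\mu>0$ and a label, which is omitted from the notation. Define

$$R(a)=\inf\sum_{k\ge0}S(u_k)\big(1+\mu(u_{k+1}-u_k)\big),$$

where the infimum is over sequences $a=u_0<u_1<\cdots$ tending to infinity. Shifting a sequence to the right shows that $R$ is nonincreasing. Taking unit gaps shows that $R$ is finite and tends to zero, since $L$ has finite mean. Separating the first term of a sequence gives

$$R(a)-R(a+\ell)\le(1+\mu\ell)S(a),\qquad C(\mu)=\inf_{\ell\ge0}\{1+\mu\ell+R(\ell)\}.\tag{10}$$

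Fix $\eta>0$ and choose $a_0\ge1$ with $R(a_0)\le\eta$. Let

$$v(a)=\frac{R(a)-R(a+\eta)}\eta\quad(a<a_0),\qquad v(a)=0\quad(a\ge a_0).$$

On $[0,a_0)$ this is minus the derivative of $\widetilde R(a)=\eta^{-1}\int_0^\eta R(a+u)\,du$. The three conditions of Lemma 1 follow from (10).

- Averaging the first part of (10) gives $V(a)-V(a+\ell)\le\widetilde R(a)-\widetilde R(a+\ell)\le(1+\mu\ell)S(a)$, which is (i).
- We have $V(\ell)\ge\widetilde R(\ell)-\widetilde R(a_0)\ge R(\ell+\eta)-\eta$. So (ii) holds with $\kappa=C(\mu)-(1+\mu)\eta$.
- We have $v(a)\le(1+\mu\eta)S(a)/\eta$, and $v$ vanishes beyond $a_0$. So (iii) holds with $D=a_0(1+\mu\eta)/\eta$.

Do this for every label and take the largest $D$. In (5), let $N_{\mathsf p}\to\infty$, then let $\eta\to0$, and then take the supremum over $\mu$. The limiting write amplification is at least $A_{\mathsf{ren}}$.

**Upper bound.** Allow each label a finite random mixture of schedules. The finite pairs

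$$(\bar J,\bar t)=\Big(\sum_c\phi_c\mathsf E_cJ,\ \sum_c\phi_c\mathsf E_ct_J\Big)$$

form a convex set. Short equal gaps give a point with $\bar t<(1+\rho)\bar L$. By Lagrange duality, $A_{\mathsf{ren}}$ is the infimum of $\bar J$ subject to this strict inequality. The multiplier $\mu=0$ adds nothing, because $C_c(\mu)\ge1$.

Given $\varepsilon>0$, choose mixtures with $\bar J<A_{\mathsf{ren}}+\varepsilon$ and $\bar t<(1+\rho)\bar L$. The gaps may be taken bounded. Indeed, continuing a schedule with unit gaps after $t_k$ raises $\mathsf EJ$ by at most $\mathsf E(L-t_k)^++S(t_k)$ and raises $\mathsf Et_J$ by at most $S(t_k)$. Both amounts tend to zero as $k\to\infty$. Choose $\delta>0$ with $\bar t+\delta<(1+\rho)\bar L$.

The controller works as follows.

1. Each version draws its schedule independently. If it was created at time $b$, its $k$th *deadline* is the first multiple of $\delta$ strictly after $b+t_k$.
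2. There is a lane for each multiple of $\delta$. A valid version is stored in the lane of its next deadline.
3. At time $\theta$, lane $\theta$ is cleaned, and its valid pages move to the lanes of their next deadlines. This work can be done on arrival of the next request, before that request is processed.
4. Whenever the number of invalid pages reaches $M$, every lane is cleaned into itself. This *emergency* costs $n$ writes.

Since the gaps are bounded, the number $K$ of lanes in use is bounded independently of the memory size. Hence $M/n\to\rho$ as $T\to\infty$.

Apart from emergencies, a version is written at most $J$ times, and its last copy is erased by time $b+t_J+\delta$. By (R1), these writes contribute at most $\bar J$ to the write amplification.

To bound the emergencies, fix a multiple $\theta$ of $\delta$. Let $G$ count the versions of the stationary workload that satisfy

$$b+L\le\theta\le b+t_J+\delta.$$

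Every invalid page present during $(\theta-\delta,\theta)$ is counted in $G$. Each emergency removes $M$ of them. The number of emergencies in this interval is therefore at most $(G/M)\mathbf 1\{G\ge M\}$.

The variable $G$ is a sum of $n$ independent, identically distributed terms, one per address. Their law does not depend on $\theta$ or on the memory size. By (R1), their mean is

$$\frac{\bar t+\delta-\bar L}{\bar L}<\rho.$$

By the law of large numbers in $L^1$, the expected number of emergencies per interval tends to zero. Each interval contains $n\delta/\bar L$ requests on average, so emergencies add $o(1)$ to the write amplification. Since $\varepsilon$ was arbitrary, Theorem 2 follows. ∎

## IV. Comparison of Results

### A. Deterministic and offline controllers

The bounds in this subsection are of the kind given in [10]. Short proofs are included so that the comparison is made within one model.

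Against a deterministic controller, write every address once. Then always overwrite an address stored in a block with the most valid pages. That block has at least $n/T$ valid pages. Charge the request to its generation.

A generation that receives $w\le N_{\mathsf p}$ writes and is charged $k\ge1$ times satisfies $w\ge n/T+k-1$ and $w\ge k$. It follows that $k\le w\big(\rho/(1+\rho)+1/N_{\mathsf p}\big)$. Every deterministic controller therefore has worst-case write amplification at least

$$\Big(\frac\rho{1+\rho}+\frac1{N_{\mathsf p}}\Big)^{-1},\tag{11}$$

which tends to $1+1/\rho$. Greedy collection attains this limit, since a full memory has a block in which at least a fraction $\rho/(1+\rho)$ of the pages is invalid.

The separation is already visible at the sizes simulated in [1]. Take $U=1024$, $N_{\mathsf p}=256$ and $T=1331$, so that $\rho\approx0.3$. By (11), every deterministic controller has a worst case above 4.26. By (3), sixteen random lanes guarantee less than 2.89 on every sequence.

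An offline controller can divide the sequence into rounds of $M$ requests and clean one of $K$ lanes, in rotation, at the end of each round. It stores a version in the lane of the round in which that version will be invalidated, provided this is among the next $K$ rounds to end. Otherwise it uses the last of those $K$ lanes.

There are then at most $M$ invalid pages. A version is copied at most once per $(K-1)M$ requests of its life, and the lifetimes sum to at most $nm$. The write amplification is thus at most $1+n/((K-1)M)$, which tends to 1 for $K=\lfloor\sqrt T\rfloor$. Hence the optimal randomized competitive ratio also tends to $1+1/(2\rho)$.

### B. The Lambert W expression

Expression (1) has the parametric form

$$1+\rho=\frac x{1-e^{-x}},\qquad\widehat A(\rho)=\frac1{1-e^{-x}},\qquad x>0.\tag{12}$$

**Corollary 1.** *Suppose that addresses keep their labels and that label $c$ has exponential lifetimes of rate $\lambda_c$. Let $f_c=\phi_c/(\lambda_c\bar L)$ be its share of the addresses. Then*

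$$A_{\mathsf{ren}}=\min\Big\{\sum_c\phi_c\widehat A(\rho_c):\ \rho_c>0,\ \sum_cf_c\rho_c=\rho\Big\}.$$

*Proof.* For rate $\lambda$, put $t_0=0$ and $\ell_k=t_{k+1}-t_k$. A schedule costs $\sum_ke^{-\lambda t_k}(1+\mu\ell_k)$, while $\sum_ke^{-\lambda t_k}(1-e^{-\lambda\ell_k})=1$. Equal gaps are therefore optimal, and

$$C_c(\mu)=\min_{x>0}\frac{1+\mu x/\lambda_c}{1-e^{-x}}=\min_{\rho_c>0}\Big\{\widehat A(\rho_c)+\frac{\mu(1+\rho_c)}{\lambda_c}\Big\}.$$

The expression inside the supremum in (4) becomes

$$\min_{(\rho_c)}\Big\{\sum_c\phi_c\widehat A(\rho_c)+\mu\bar L\Big(\sum_cf_c\rho_c-\rho\Big)\Big\}.$$

This is at most the stated minimum. The minimizing $x$ solves $e^x-1-x=\lambda_c/\mu$, so each minimizing $\rho_c$ moves continuously from $\infty$ to $0$ as $\mu$ increases. At the value of $\mu$ where $\sum_cf_c\rho_c=\rho$, equality holds. ∎

With one label this recovers (1). With several, it shows that the separation studied in [4], [8], [9] cannot be improved in the limit by mixing classes or by adaptive cleaning.

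**Corollary 2.** *For every $\rho>0$,*

$$0<1+\frac1{2\rho}-\widehat A(\rho)<\frac13.$$

*Proof.* In (12), put $z=x/2$ and

$$\Lambda(z)=\coth z-\frac1z=\sum_{k\ge1}\frac{2z}{z^2+k^2\pi^2}.$$

Then $\rho=z(1+\Lambda)$ and $\widehat A=(1+\Lambda+1/z)/2$. Using $\Lambda'=1-\Lambda^2-2\Lambda/z$,

$$1+\frac1{2\rho}-\widehat A=\frac{\Lambda'+\Lambda/z}{2(1+\Lambda)}.$$

The series gives $\Lambda'\le\Lambda/z<1/3$, and $\Lambda'=z^{-2}-\sinh^{-2}z>0$. ∎

Table I lists the three limiting expressions.

**Table I. Optimal write amplification in the large-memory limit**

| $\rho$ | Uniform writes, (1) | Worst case, randomized | Worst case, deterministic |
|---|---|---|---|
| 0.15 | 4.02 | 4.33 | 7.67 |
| 0.20 | 3.19 | 3.50 | 6.00 |
| 0.30 | 2.36 | 2.67 | 4.33 |
| 0.50 | 1.72 | 2.00 | 3.00 |
| 1.00 | 1.26 | 1.50 | 2.00 |

### C. Write buffers

The workload of Section III-C contains immediate overwrites, which a write buffer would absorb. Nevertheless, the limit in Theorem 1 is unchanged if the controller has a persistent buffer of $\gamma n$ pages, with $\gamma\to0$, whose writes are free.

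To see this, repeat the proof of Lemma 1 using (i) for every copy and never using (ii). The buffer holds weight at most $\gamma nD$. This gives (5) with $\kappa_c$ replaced by $V_c(0)$ and with a further $\gamma D\bar L$ subtracted.

Now use the lifetime $L+\eta$. Take the function equal to $1/\eta$ on $[0,\eta)$ and to $v(x-\eta)$ afterwards, with $L$ and $v$ as in Section III-C. Condition (i) is unchanged for $a\ge\eta$. For $a<\eta$ it holds because the survival probability is 1 and $v\le\mu$. Condition (iii) holds with a larger $D$.

The integral of the new function is the former $\kappa$, and $\bar L$ has increased by $\eta$. The limiting lower bound is therefore $1+1/(2\rho)-\eta(1+\rho)/\rho$, for every $\eta>0$.

### D. Coding

Theorem 2 does not extend to controllers that combine pages, even if every physical page is written only once between erasures.

**Proposition 3.** *Let $\varepsilon>0$ be sufficiently small and let $\rho=2\varepsilon^2$. Use one label, with lifetimes $0$, $1$ and $1+\varepsilon$ having probabilities $\varepsilon$, $(1-\varepsilon)/2$ and $(1-\varepsilon)/2$. Then $A_{\mathsf{ren}}\ge5/2-O(\sqrt\varepsilon)$. A controller that may store the XOR of two versions in one page achieves $2+\varepsilon+o(1)$ as $T\to\infty$.*

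*Proof.* Take $\mu=\varepsilon^{-3/2}$. If a schedule has no point in $[0,1)$, or none in $[1,1+\varepsilon)$, then $\mu\mathsf E(t_J-L)\ge(1-\varepsilon)/(2\sqrt\varepsilon)$. Otherwise $\mathsf EJ\ge\frac52(1-\varepsilon)$. Since $\mu\rho\bar L\le2\sqrt\varepsilon$, (4) gives the first claim.

For the second claim, start from the controller of Section III-D with $\delta=\varepsilon^3$ and a schedule beginning $0,\ 1+\delta,\ 1+\varepsilon$. It makes at most $5/2$ scheduled writes per request on average.

Consider an interval $(\theta-\delta,\theta)$. Call a version *due* if it is valid at the start of the interval and its second deadline is $\theta$. Its age then exceeds 1, so its lifetime is $1+\varepsilon$. It is certain to need a copy into its third lane at time $\theta$.

While unpaired due versions remain, pair each new version $\alpha$ with a due version $\beta$. Instead of writing $\alpha$ to lane $\theta$, write $\alpha\oplus\beta$ to the third lane of $\beta$. Until time $\theta$, this page and the old copy of $\beta$ determine $\alpha$. At time $\theta$ there are two cases.

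- If $\alpha$ is invalid, copy $\beta$ as usual.
- If $\alpha$ is valid, write $\alpha$ to its second lane and omit the copy of $\beta$. The XOR and the new copy of $\alpha$ determine $\beta$. Since $\alpha$ outlives $\beta$, this suffices.

Each pair saves one write with probability $1-\varepsilon$. By the law of large numbers, an interval has $n\delta/\bar L+o(n)$ requests, and the number of due versions is $(1-\varepsilon)/2$ times this, up to $o(n)$. All but $o(n)$ due versions are therefore paired. The cost per request falls to at most $5/2-(1-\varepsilon)^2/2+o(1)\le2+\varepsilon+o(1)$.

It remains to check the space. Each valid version owns one page. An XOR page belongs to $\alpha$ until time $\theta$, and to $\beta$ afterwards if $\alpha$ survived. Treat all other occupied pages as invalid, and let emergencies copy the owned pages unchanged.

An invalid page is erased within $\varepsilon+\delta$ of its owner's invalidation if the owner had lifetime zero, and within $2\delta$ otherwise. The count $G$ of Section III-D can thus be replaced by a sum of $n$ independent, identically distributed terms with mean at most

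$$\frac{\varepsilon(\varepsilon+\delta)+2\delta}{\bar L}<\rho.$$

Emergencies again cost $o(1)$ per request. ∎

Two questions remain open. Proposition 3 concerns one workload and does not decide whether coding lowers the worst-case value $1+1/(2\rho)$. Also, the constant $c_\rho$ obtained above is large, so the lower bound in (3) is informative only for very large blocks, and the exact value of $A^*$ for fixed $N_{\mathsf p}$ is not determined.

## References

[1] L. Xiang and B. M. Kurkoski, "An improved analytic expression for write amplification in NAND flash," arXiv:1110.4245, 2011.

[2] R. Agarwal and M. Marrow, "A closed-form expression for write amplification in NAND flash," *IEEE GLOBECOM Workshops*, 2010.

[3] W. Bux and I. Iliadis, "Performance of greedy garbage collection in flash-based solid-state drives," *Performance Evaluation*, 2010.

[4] P. Desnoyers, "Analytic modeling of SSD write performance," *SYSTOR*, 2012.

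[5] B. Van Houdt, "A mean field model for a class of garbage collection algorithms in flash-based solid state drives," *ACM SIGMETRICS*, 2013.

[6] Y. Yang, V. Misra and D. Rubenstein, "On the optimality of greedy garbage collection for SSDs," *SIGMETRICS Performance Evaluation Review*, 2015.

[7] M. Rosenblum and J. K. Ousterhout, "The design and implementation of a log-structured file system," *ACM Transactions on Computer Systems*, 1992.

[8] R. Stoica and A. Ailamaki, "Improving flash write performance by using update frequency," *Proceedings of the VLDB Endowment*, 2013.

[9] D. Lomet and C. Luo, "Efficiently reclaiming space in a log structured store," arXiv:2005.00044, 2020.

[10] T. Lange, J. Naor and G. Yadgar, "Offline and online algorithms for SSD management," *ACM SIGMETRICS*, 2022.

[11] T. Lange, J. Naor and G. Yadgar, "Optimal SSD management with predictions," *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2025.

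[12] R. E. Barlow, L. C. Hunter and F. Proschan, "Optimum checking procedures," *Journal of the Society for Industrial and Applied Mathematics*, 1963.

[13] P. Whittle, "Restless bandits: activity allocation in a changing world," *Journal of Applied Probability*, 1988.

[14] M. A. Bender, J. Christensen, A. Conway, M. Farach-Colton, R. Johnson and M.-T. Tsai, "Optimal ball recycling," *SODA*, 2019.

[15] A. Ben-Aroya and S. Toledo, "Competitive analysis of flash memory algorithms," *ACM Transactions on Algorithms*, 2011.

[16] A. Jiang, R. Mateescu, E. Yaakobi, J. Bruck, P. H. Siegel, A. Vardy and J. K. Wolf, "Storage coding for wear leveling in flash memories," arXiv:0911.3992, 2009.
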